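# 1 Local alignment scores and their distance to valid kernels

Claude

*Autonomous unpublished manuscript*

We determine all substitution matrices and nondecreasing gap penalties for which the Smith-Waterman score is positive definite, answering a question of Vert, Saigo, and Akutsu (2004). Outside three degenerate cases, its distance to the nearest valid kernel is linear in the sequence length. With affine gaps, the logarithm of the local alignment kernel is invalid at every temperature unless the substitution matrix is constant. When unrelated sequences align with negative drift and identical ones with positive drift, no valid kernel approximates these scores with a better order of distortion than a constant function. In that regime we also find the least possible amount of diagonal dominance, and show that a truncated local alignment kernel attains it.

## 1.1 Introduction

Biological sequences are usually compared by local alignment, whereas kernel methods need a positive definite measure of similarity. Vert et al. (2004) connected the two through the convolution kernels of Haussler (1999). They proved that a sum of exponentiated scores over all local alignments, the LA kernel, is valid under a condition on the substitution matrix, and that its rescaled logarithm tends to the score of Smith and Waterman (1981), or SW score. The LA kernel has an exponentially dominant diagonal, so their experiments use the logarithm, for which the theorem gives no guarantee. They gave one example in which the SW score is valid, observed numerically that it can be invalid, and asked for the exact set of valid parameters.

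Later work extended the construction (Cuturi et al., 2007; Shin and Kuboyama, 2008) and studied the universality and diagonal dominance of alignment kernels (Amin et al., 2025). The negative results we know concern particular scoring schemes. Cortes et al. (2004) showed that the unit-cost edit distance is not negative definite on two or more letters. Its distortion in $\ell_1$ was bounded below by Andoni et al. (2003) and Khot and Naor (2006), and is now known to be $\exp\Theta(\sqrt{\ln n\ln\ln n})$ (OpenAI, 2026). The closest results for similarities concern the longest common subsequence of two permutations of $n$ symbols. Chierichetti et al. (2026) proved that a positive definite approximation loses a factor $\Omega(n^{0.12})$, and Yang (2027) placed the optimal factor between $n\exp(-O((\ln n)^{2/3}))$ and $O(n\ln\ln n/\ln n)$.

Here the alphabet is fixed and the scoring parameters are general. We settle the question of validity for the SW score, and for the logarithm of the LA kernel with any nonconstant substitution matrix. We then obtain tight bounds on how well an arbitrary valid kernel can imitate these scores.

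Section 1.2 recalls the definitions and the theorem of Vert et al. Section 1.3 classifies the valid scores, section 1.4 treats multiplicative approximation, and section 1.5 treats diagonal dominance. The longer proofs are in three appendices.

## 1.2 Alignment Scores and Local Alignment Kernels

### 1.2.1 Basic Notations

Let $\mathcal A$ be a finite alphabet. We write $|x|$ for the length of a string, $a^m$ for a run of $m$ letters $a$, and $[m]=\{1,\dots,m\}$. Substrings are contiguous and may be empty. A symmetric function of two strings is a *valid kernel* if all its Gram matrices are positive semidefinite.

Throughout, $S$ is a real symmetric substitution matrix with largest entry $M$, and $g:\mathbb N\to[0,\infty)$ is a nondecreasing gap penalty with $g(0)=0$. It is *affine* if $g(j)=d+e(j-1)$ for $j\ge1$, with $d,e\ge0$. Constants may depend on the scoring parameters, but never on the sequence length.

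### 1.2.2 Scores and Kernels

An alignment $\pi$ of $x$ and $y$ pairs positions $i_1<\dots<i_r$ of $x$ with positions $j_1<\dots<j_r$ of $y$, where $r=|\pi|\ge0$. Its local score is

$$s(\pi)=\sum_{l=1}^{r}S(x_{i_l},y_{j_l})-\sum_{l=1}^{r-1}\big[g(i_{l+1}-i_l-1)+g(j_{l+1}-j_l-1)\big].$$

**Definition 1.1** *For $0<\beta<\infty$, the LA kernel and its logarithmic score are*

$$k^{(\beta)}(x,y)=\sum_\pi\exp(\beta s(\pi)),\qquad F_\beta=\beta^{-1}\ln k^{(\beta)}.$$

*The SW score is $F_\infty(x,y)=\max_\pi s(\pi)$.*

**Theorem 1.2 (Vert et al., 2004)** *If the matrix $(\exp\beta S(a,b))_{a,b}$ is positive semidefinite, then $\sum_{|\pi|=r}\exp(\beta s(\pi))$ is a valid kernel for each $r$, and so is $k^{(\beta)}$. Moreover $F_\beta\to F_\infty$ as $\beta\to\infty$.*

The hypothesis holds for every $\beta$ if $S$ is conditionally positive definite. It cannot be weakened: subtracting the feature vector of the empty string from those of the letters gives the Gram matrix $(\exp\beta S(a,b))$. What remains to be understood is the status of $F_\beta$ and of its limit.

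## 1.3 Which Scores Are Valid Kernels?

We measure the failure of validity by

$$\Delta_n(F)=\inf_{K\text{ valid}}\ \max_{|x|,|y|\le n}|F(x,y)-K(x,y)|.$$

The choice $K=0$ gives $\Delta_n(F_\beta)=O(n)$. For the SW score, either this trivial order is correct or there is no error at all.

**Theorem 1.3** *The SW score is a valid kernel if and only if one of the following holds:*

1. *$M\le0$;*
2. *$S$ is constant;*
3. *$g=0$, and for some $\mathcal B\subseteq\mathcal A$ we have $S=M$ on $\mathcal B\times\mathcal B$ and $S\le0$ elsewhere.*

*In every other case $\Delta_n(F_\infty)=\Theta(n)$.*

The proof is in appendix A. The example of Vert et al. is case 3 with $|\mathcal B|=1$. In all three cases the score depends only on letter counts, so an SW score that is sensitive to the order of letters is never valid.

One might hope that summing over suboptimal alignments restores validity at some finite $\beta$. Put

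$$\Gamma_\beta=\exp(\beta M)\Big(\sum_{j\ge0}\exp(-\beta g(j))\Big)^2\in(0,\infty].$$

Choosing the first pair and then the successive gaps shows that, for strings of length at most $n$ and $r\ge1$,

$$\sum_{|\pi|=r}\exp(\beta s(\pi))\le n^2\exp(\beta M)\,\Gamma_\beta^{\,r-1}.\tag{1.1}$$

**Theorem 1.4** *Let $g$ be affine and $0<\beta<\infty$. If $\Gamma_\beta\le1$, then $\Delta_n(F_\beta)=\Theta(\ln n)$. If $\Gamma_\beta>1$ and $S$ is not constant, then $\Delta_n(F_\beta)=\Theta(n)$. In particular, $F_\beta$ is never valid when $S$ is not constant.*

The proof is in appendix B. An exception for constant $S$ is needed. For $S=0$ and $g=0$ the LA kernel is $\binom{|x|+|y|}{|x|}$, whose logarithm is valid by the infinite divisibility of the Pascal matrix (Bhatia, 2006).

## 1.4 Approximation by Valid Kernels

An additive error of order $n$ leaves room for a kernel within a constant factor of the score. We now exclude this in the regime for which local alignment is designed.

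Let $g$ be affine and $0<\beta\le\infty$. The *global score* $G_\beta$ is defined like $F_\beta$, except that the unaligned prefix and suffix of each string are also charged as gaps. The empty alignment then scores $-g(|x|)-g(|y|)$.

**Definition 1.5** *The parameters $(S,g,\beta)$ are in the* local regime *if, for some distribution $\nu$ on $\mathcal A$ and independent strings $X_n,Y_n$ of law $\nu^{\otimes n}$,*

$$\eta:=-\lim_n\frac{\mathbb E\,G_\beta(X_n,Y_n)}{2n}>0,\qquad \kappa:=\lim_n\frac{\mathbb E\,G_\beta(X_n,X_n)}{2n}>0.$$

The limits exist by superadditivity (lemma 1.11). For $\beta=\infty$, the condition $\eta>0$ corresponds to the logarithmic phase of Arratia and Waterman (1994). It forces $e>0$, since otherwise $G_\beta\ge-2d$.

As checked at the end of appendix B, it suffices that $\mathbb E\,S(X_1,X_1)>0$ and that, for some finite $\beta'\in(0,\beta]$,

$$\mathbb E\exp(\beta'S(X_1,Y_1))\cdot\Big(\sum_{j\ge0}\exp(-\beta'g(j))\Big)^2<1.\tag{1.2}$$

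For example, take uniform DNA with match $2$, mismatch $-3$, $d=7$, and $e=2$. The left side of (1.2) is about $0.93$ at $\beta'=1/2$, so all $\beta\in[1/2,\infty]$ qualify.

The next result gives two families of strings such that all pairs across the families are strongly similar, while typical pairs within a family are unrelated. Write $\omega_n=1+\beta^{-1}\ln n$, so that $\omega_n=1$ for the SW score.

**Theorem 1.6** *In the local regime there are $c,C>0$ such that, for every large $n$, there are finite families $(x_z)$ and $(y_z)$ in $\mathcal A^n$, with a common index set, satisfying*

$$F_\beta(x_z,y_{z'})\ge cn\quad\text{for all }z,z'.$$

*Moreover $W(z,z')=\max\{F_\beta(x_z,x_{z'}),F_\beta(y_z,y_{z'})\}$ has the following properties.*

*(a) For independent $z,z'$ drawn from a suitable distribution, $\mathbb E\,W(z,z')\le C\omega_n$.*

*(b) For $C\ln n\le t\le n$, there are indices $z_1,\dots,z_N$ with $N\ge\exp(ct)$ and $W(z_i,z_j)\le t$ whenever $i\ne j$.*

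The proof is in appendix C. No valid kernel can behave in this way. Indeed, the squared distance between the two mean feature vectors is nonnegative, so for independent and identically distributed $z,z'$,

$$2\,\mathbb E K(x_z,y_{z'})\le\mathbb E K(x_z,x_{z'})+\mathbb E K(y_z,y_{z'}).\tag{1.3}$$

Bipartite obstructions of this kind were used by Andoni et al. (2003) and Chierichetti et al. (2026). Here they give the largest possible order of distortion.

**Theorem 1.7** *In the local regime, the least $D$ for which some valid kernel satisfies $K\le1+F_\beta\le DK$ on $\mathcal A^n\times\mathcal A^n$ is $\Theta(n)$ for the SW score and $\Theta(n/\ln n)$ for finite $\beta$. A constant kernel attains these orders.*

**Proof** By (1.3) and theorem 1.6(a), $cn\le D\,\mathbb EK(x_z,y_{z'})\le D(1+C\omega_n)$. Conversely $1+F_\beta=O(n)$ on $\mathcal A^n\times\mathcal A^n$. Its minimum there is $\Omega(\omega_n)$, because $F_\beta\ge0$ and there are $n^2$ alignments with one pair. Take $K$ equal to this minimum. ∎

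## 1.5 Diagonal Dominance

Suppose we give up approximating the score and only ask a kernel to rank strongly similar pairs above unrelated ones. Diagonal dominance then means that the separation is small compared with the diagonal.

**Definition 1.8** *Given thresholds $t<\delta n$, the* contrast *of a nonzero valid kernel on $\mathcal A^n$ is*

$$\frac{\min\{K(x,y):F_\beta(x,y)\ge\delta n\}-\max\{K(x,y):F_\beta(x,y)\le t\}}{\max_xK(x,x)}.$$

Consider the truncated kernel $k^{(\beta)}_{\le r}=\sum_{|\pi|\le r}\exp(\beta s(\pi))$. Kernels of bounded order are familiar (Lodhi et al., 2002; Chen et al., 2019). We show that, at the right order, no valid kernel does essentially better.

**Theorem 1.9** *Assume the local regime, take $c,C$ from theorem 1.6, and fix $0<\delta\le c/2$. Let $n$ be large, $C\ln n\le t\le\delta n/4$, and $r=\lceil4t/\delta\rceil$.*

*(a) Every valid kernel has contrast at most $2\exp(-ct)$.*

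*(b) If $\beta<\infty$ and $(\exp\beta S(a,b))$ is positive semidefinite, then $k^{(\beta)}_{\le r}$ is valid and has contrast at least $\exp(-O(t))$. The contrast of $k^{(\beta)}$ is at most $\exp(-\Omega(n))$.*

*(c) If $\beta=\infty$ and $S$ is conditionally positive definite, then for a large enough constant $\beta'$, the kernel $k^{(\beta')}_{\le r}$ is valid and has contrast at least $\exp(-O(t))$.*

**Proof** (a) Scale $K$ so that its largest diagonal entry is 1, whence $|K|\le1$. Let $K_+$ and $K_-$ be the minimum and the maximum in the numerator of the contrast. Apply (1.3) to the uniform distribution on the list in theorem 1.6(b). This gives $K_+\le1/N+(1-1/N)K_-$, so $K_+-K_-\le2/N$.

(b), (c) Validity follows from theorem 1.2. Put $\beta'=\beta$ in case (b). By (1.1) and $e>0$, we have $k^{(\beta')}_{\le r}\le\exp(C_{\beta'}t)$ for a constant $C_{\beta'}$.

Every alignment splits into $\lceil n/r\rceil\le2n/r$ consecutive, possibly empty, alignments with at most $r$ pairs each. These determine it, and their scores add up to at least its score. Hence

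$$k^{(\beta')}\le\big(k^{(\beta')}_{\le r}\big)^{2n/r},$$

and $F_\beta\ge\delta n$ implies $k^{(\beta')}_{\le r}\ge\exp(2\beta't)$.

Now suppose $F_\beta\le t$. In case (b) we have $k^{(\beta)}_{\le r}\le\exp(\beta t)$. In case (c), for $\beta'\ge\max(1,C_1)$,

$$k^{(\beta')}_{\le r}\le\exp((\beta'-1)t)\,k^{(1)}_{\le r}\le\exp((2\beta'-1)t).$$

Both lower bounds on the contrast follow.

Finally, theorem 1.6 provides a pair of score at most $t$ and a pair of score at least $cn$. Changing one letter at a time from the first to the second, we meet a pair with $\delta n\le F_\beta\le\delta n+O(1)$. The largest entry of $k^{(\beta)}$ lies on its diagonal and is at least $\exp(\beta cn)$. Its contrast is therefore at most $O(\exp(-\beta cn/2))$. ∎

For $t=\Theta(\ln n)$, truncation thus improves the contrast of the LA kernel from exponentially small to inverse polynomial while preserving validity, and a polynomial loss is unavoidable.

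## 1.6 Discussion and Conclusion

The validity of the LA kernel passes neither to its logarithm nor to the SW score, except when these ignore the order of letters. In the local regime the obstacle lies in the similarity relation itself, so it applies equally to other normalizations and to learned feature maps. What can be preserved is the separation of strong from weak similarities, and bounded-order convolution does this optimally up to a constant in the exponent.

We have not classified the valid $F_\beta$ when $\beta$ is finite, $S$ is constant, and $\Gamma_\beta>1$. These scores depend only on the two lengths. Our bounds are also worst-case and asymptotic, and the constants of appendix C are very large. Whether truncation helps in remote homology detection is an experimental question that we have not addressed.

## Appendix A: Proof of Theorem 1.3

We first make an observation about $F=F_\beta$, for any $0<\beta\le\infty$. Suppose that $\liminf\Delta_n(F)/n=0$, and take a fixed number of strings depending on an integer $R$, of lengths at most $CR$. Then, along some sequence $R\to\infty$, their score matrix divided by $R$ converges to a Gram matrix. To see this, take $R=\lfloor n/C\rfloor$ along a sequence with $\Delta_n=o(n)$ and use compactness.

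**Lemma 1.10** *Let $f_{00}$, $f_{01}=f_{10}$, and $f_{11}$ be real numbers with $f_{00}+f_{11}\ge2f_{01}$. Suppose that strings $x_{00},x_{01},x_{10},x_{11},y$ of length $O(R)$ satisfy*

$$F(x_{ij},x_{i'j'})\le R(f_{ii'}+f_{jj'})+o(R),\tag{1.4}$$

*with equality up to $o(R)$ when $i'=j'=0$, and for all indices if $f_{00}+f_{11}>2f_{01}$. Suppose also that*

$$F(x_{01},y)+F(x_{10},y)-F(x_{00},y)-F(x_{11},y)\ge\Omega(R).\tag{1.5}$$

*Then $\Delta_n(F)=\Theta(n)$.*

**Proof** Otherwise the observation gives limiting vectors $v_{ij}$ and $v_y$. If $f_{00}+f_{11}>2f_{01}$, then

$$\|v_{00}-v_{01}-v_{10}+v_{11}\|^2=\sum(-1)^{i+j+i'+j'}(f_{ii'}+f_{jj'})=0.$$

If $f_{00}+f_{11}=2f_{01}$, then (1.4) gives $\|v_{ij}-v_{00}\|^2\le0$. In both cases $v_{01}+v_{10}=v_{00}+v_{11}$. Taking inner products with $v_y$ contradicts (1.5). ∎

In the three cases of theorem 1.3, the score is either zero or $M$ times the minimum of two letter counts. It is then valid, since $\min(m,m')=\sum_{l\ge1}1_{l\le m}1_{l\le m'}$. Assume from now on that none of the cases holds, and rescale $S$ and $g$ so that $M=2$.

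*Choice of two letters.* For any letters $a,b$ we have $F_\infty(a^R,b^R)=R\max(S(a,b),0)$. By the observation, we may assume that $\max(S,0)$ is a Gram matrix. Then $S(a,a)=2$ for some letter $a$, which we fix. All letters in $\mathcal B=\{b:S(a,b)=2\}$ have the same vector as $a$, so $S=2$ on $\mathcal B\times\mathcal B$. Since case 2 fails, $\mathcal B\ne\mathcal A$.

If some $b\notin\mathcal B$ has $S(b,b)>0$, choose it and put $\ell=1$. Otherwise all letters outside $\mathcal B$ have the zero vector, and the failure of case 3 gives $g\ne0$. Then choose any $b\notin\mathcal B$, and let $\ell$ be least with $g(\ell)>0$. With $p=S(a,b)<2$ and $q=S(b,b)$, we have:

- $g(\ell-1)=0$;
- if $\ell>1$, then $p,q\le0$;
- if $g(\ell)=0$, then $\ell=1$ and $q>0$.

*The four strings.* Put $w=\max(p-1,-g(\ell))$ and $w'=\max(w,q/2)$. Let $\sigma=1$ if $p-1>-g(\ell)$, and $\sigma=0$ otherwise. Fix an integer $N\ge\max(1,g(\ell))$, call $a^Nb^\ell a^N$ a *motif*, and set

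$$B_0=a^{(2N+\sigma)R},\qquad B_1=(a^Nb^\ell a^N)^R,\qquad T=3|B_1|,\qquad x_{ij}=B_i\,a^T B_j.$$

We check (1.4) with

$$(f_{00},f_{01},f_{11})=(T/R+4N)(1,1,1)+(2\sigma,\ \sigma+w,\ 2w').$$

An optimal alignment scores at least $2T=6|B_1|$. An alignment that pairs a letter of a left block with a letter of a right block has at most $2|B_1|$ pairs, so it is not optimal. Hence two letters $b$ can be paired only between corresponding blocks.

Distribute the score as follows. An aligned $a$ receives 1. An aligned $b$ receives $p-1$ if paired with an $a$, and $q/2$ if paired with a $b$. Each string pays for its own gaps. A motif then collects at most $2N+w$, or at most $2N+w'$ if it takes part in a pair of letters $b$. This is clear when one of its letters $b$ is aligned, since either $\ell=1$ or all shares of letters $b$ are nonpositive. Otherwise, either the motif contains a gap of length at least $\ell$, or one of its runs $a^N$ is entirely unaligned. It then collects at most $2N-g(\ell)$. Summing gives (1.4).

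A motif attains $4N+\sigma+w$ against $a^{2N+\sigma}$. If $\sigma=0$, skip $b^\ell$. If $\sigma=1$, pair one $b$ with the extra $a$ and skip the others at no cost. If $w'>w$, two motifs attain $4N+2w'$ by pairing one $b$ from each. Since $f_{00}+f_{11}-2f_{01}=2(w'-w)$, these are the required equalities.

*The fifth string.* We verify (1.5) in three cases.

Suppose $g(\ell)>0$. Take $y=a^m$ with $m=T+|B_0|$. It is a substring of $x_{00}$, $x_{01}$, and $x_{10}$, so it scores $2m$ against each. Consider an alignment with $x_{11}$. Relative to $2m$, every letter of $y$ not paired with an $a$ loses at least $\min(2,2-p)$. If there are at least $NR$ such letters, we are done. Otherwise the motifs contain at least $NR$ aligned letters $a$, so at least $R/2$ motifs contain an aligned letter. In each of these except the first and last, $b^\ell$ either contains an aligned letter or lies in a gap. A gap serves at most two of these motifs. The loss is therefore at least $(R/2-2)\min(2-p,g(\ell)/2)$.

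Suppose $g(\ell)=0$ and $p\le0$. Take $y=B_1$. It scores $(4N+q)R$ against the three strings that contain it, and at most $4NR$ against $x_{00}$. The left side of (1.5) is at least $qR$.

Suppose $g(\ell)=0$ and $p>0$. Take $y=a^m$ with $m=T+(4N+1)R$. Any $b$ can be skipped at no cost, so an optimal alignment uses as many letters $a$ as possible, and then as many letters $b$ as possible. If $\sigma=0$, each of the four strings has $m-R$ letters $a$, and the left side of (1.5) is $pR$. If $\sigma=1$, the counts are $m+R,m,m,m-R$, and it is $(2-p)R$.

Lemma 1.10 completes the proof. ∎

## Appendix B: Proof of Theorem 1.4

We drop the subscript $\beta$. The first lemma is also used in appendix C.

**Lemma 1.11** *Let $g$ be affine and $0<\beta\le\infty$. There is a constant $C_0$ with the following properties.*

*(a) $|G(x,y)|\le C_0(|x|+|y|)$, changing one letter changes $G$ by at most $C_0$, and $G(xx',yy')\ge G(x,y)+G(x',y')-C_0$.*

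*(b) If $|x|,|y|\le n$, then $0\le F(x,y)-\max_{u,v}G(u,v)\le4\beta^{-1}\ln(n+1)$, where $u,v$ range over substrings of $x,y$.*

*(c) Suppose $x$ and $y$ are divided into a total of $r$ blocks, each of length at most $L$. Then there are factorizations $x=u_1\cdots u_r$ and $y=v_1\cdots v_r$, with every factor empty or inside one block, such that*

$$G(x,y)\le\sum_lG(u_l,v_l)+C_0\,r\ln(L+1).$$

We call the pairs $(u_l,v_l)$ *pieces*.

**Proof** There are at most $2^{|x|+|y|}$ alignments, and a letter belongs to at most one pair. Concatenation of alignments is injective, and merging two gaps changes their cost by at most $|d-e|$. This gives (a).

The global score of an alignment of substrings is at most its local score, with equality for the substrings it spans. There are at most $(n+1)^4$ pairs of substrings, which gives (b).

For (c), write each alignment as a sequence of columns by a fixed rule, and cut after each column containing the last letter of a block. This makes at most $r$ pieces and changes the total score by at most $2r|d-e|$. The alignment is determined by the alignments of the pieces and by the factorizations, of which there are at most $(L+1)^{2r}$. Keep the factorizations with the largest contribution. ∎

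For the proof of theorem 1.4, rescale $S$ and $g$ so that $\beta=1$. For $t\in\mathbb R$, let $\psi(t)>-e$ be the unique solution of

$$\sum_{j\ge0}\exp\big(t-g(j)-(j+1)\psi(t)\big)=1.$$

It exists because the series decreases from $\infty$ to $0$ as the unknown runs over $(-e,\infty)$. The terms define a law $P_t$ for a step of length $j+1$, with full support and a geometric tail. The function $\psi$ is analytic, and $\psi'(t)$ is the reciprocal of the mean step. Hence $\psi'$ is positive, strictly increasing, and tends to 1 as $t\to\infty$. Also $\psi(M/2)$ has the sign of $\Gamma_1-1$.

**Lemma 1.12** *For letters $a,b$ and fixed $t,t'$ with $t+t'=S(a,b)$,*

$$G(a^m,b^{m'})\le m\psi(t)+m'\psi(t')+O(1).$$

*Equality holds up to $O(\ln(m+m'+2))$ when the lengths are balanced, that is, when $m\psi'(t)=m'\psi'(t')+O(1)$.*

**Proof** Let $\xi_r$ and $\xi'_r$ be random walks from 0 with step laws $P_t$ and $P_{t'}$. An alignment with $r$ pairs is specified by $r+1$ gap lengths in each string. Therefore

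$$\exp G=\exp\big((m+1)\psi(t)+(m'+1)\psi(t')-t-t'\big)\sum_{r\ge0}\mathbb P(\xi_{r+1}=m+1)\,\mathbb P(\xi'_{r+1}=m'+1).$$

The sum is at most 1, since $\xi$ is strictly increasing. For balanced lengths, the local central limit theorem bounds the term $r=\lfloor m\psi'(t)\rfloor$ below by $\Omega(1/m)$ as $m\to\infty$. ∎

*The case $\Gamma_1\le1$.* By (1.1), $F\le3\ln n+O(1)$ on strings of length at most $n$, so $\Delta_n=O(\ln n)$. For any letter $a$ we have $F(a,a)=O(1)$ and $F(a,a^n)\ge\ln n-O(1)$. The Cauchy-Schwarz inequality for a valid kernel within $\Delta$ of $F$ gives

$$\ln n-O(1)-\Delta\le\sqrt{(O(1)+\Delta)(3\ln n+O(1)+\Delta)}.$$

Hence $\Delta=\Omega(\ln n)$.

*The case $\Gamma_1>1$.* By lemmas 1.11(b) and 1.12, $F(a^R,b^R)/R$ tends to $2\max(0,\psi(S(a,b)/2))$. As in appendix A, we may assume that these limits form a Gram matrix. Its largest entry is positive and occurs exactly where $S=M$. So $S(a,a)=M$ for some $a$. Some $b$ has $p=S(a,b)<M$, since otherwise all vectors coincide and $S$ is constant. Put $q=S(b,b)$ and

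$$t_0=M/2,\qquad t_1=p-t_0,\qquad\sigma=\psi'(t_1)/\psi'(t_0)<1,$$
$$\theta=\psi(t_0)>0,\qquad w=\psi(t_1),\qquad w'=\max(w,\psi(q/2)).$$

Fix $u_0>0$ so small that $\psi(t_0-u_0)>0$ and

$$\psi(t_0+u_0)+2\psi(t_0-u_0)<3\theta.\tag{1.6}$$

For a large fixed integer $N$, with in particular $N\psi(t_0-u_0)\ge2e$, let

$$B_0=a^{\lfloor\sigma R\rfloor},\qquad B_1=b^R,\qquad x_{ij}=a^{NR}B_i\,a^{NR}B_j\,a^{NR}.$$

We check (1.4) with $(f_{00},f_{01},f_{11})=3N\theta(1,1,1)+(2\sigma\theta,\ \sigma\theta+w,\ 2w')$. By lemma 1.11, $F(x_{ij},x_{i'j'})$ is at most $o(R)$ plus the sum of $G$ over at most ten pieces, each a pair of runs.

Suppose first that a piece contains letters of a left block $B_1$ in one string and of a right block $B_1$ in the other. The pieces up to this one contain at most $(N+1)R$ letters of the first string and $2(N+1)R$ of the second. The remaining pieces obey the reversed bounds. Replacing every letter by $a$ cannot decrease $G$, so lemma 1.12 bounds the sum by

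$$2(N+1)R\,[\psi(t_0+u_0)+2\psi(t_0-u_0)]+O(1).$$

By (1.6), this is below the right side of (1.4) when $N$ is large.

Otherwise, use lemma 1.12 to assign weight $\theta$ to every $a$. Assign weight $w'$ to a $b$ if both strings have $B_1$ in that place, and weight $w$ if not. The sum over the pieces is at most $O(1)$ plus the weight of the two substrings they form. Extending these substrings to the whole strings cannot reduce their weight: a substring that omits a $b$ also omits an outer run $a^{NR}$, every weight exceeds $-e$, and $N\theta\ge2e$. This proves (1.4). The required equalities follow by aligning corresponding runs, whose lengths are balanced.

For (1.5), choose $u_1\in(-u_0,u_0)$ with

$$\psi'(t_1+u_1)\ne\sigma\psi'(t_0+u_1).\tag{1.7}$$

If there were no such point, analyticity would give equality for all real $u_1$, and letting $u_1\to\infty$ would give $\sigma=1$. For $l=0,1,2$ define

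$$h_l(u)=(3N+(2-l)\sigma)\psi(t_0+u)+l\,\psi(t_1+u)+\mu\,\psi(t_0-u),$$

where $\mu>0$ is chosen so that $h_1'(u_1)=0$. Take $y=a^{\lfloor\mu R\rfloor}$. Give weights $\psi(t_0+u)$ and $\psi(t_1+u)$ to the letters $a$ and $b$ of $x_{ij}$, and weight $\psi(t_0-u)$ to the letters of $y$. The same argument yields

$$F(x_{ij},y)\le R\,h_{i+j}(u)+o(R)\qquad(|u|\le u_0).$$

When $i+j=1$, the condition $h_1'(u_1)=0$ says that $y$ can be cut into five runs balanced against those of $x_{ij}$. Thus $F(x_{01},y)$ and $F(x_{10},y)$ both equal $Rh_1(u_1)+o(R)$. By (1.7), $h_0'(u_1)\ne0$, so $h_0(u_2)<h_0(u_1)$ for some $|u_2|\le u_0$. Hence

$$F(x_{00},y)+F(x_{11},y)\le R\,[h_0(u_2)+h_2(u_1)]+o(R).$$

The bracket is smaller than $h_0(u_1)+h_2(u_1)=2h_1(u_1)$. This is (1.5), and lemma 1.10 applies. ∎

We can now justify criterion (1.2). We have $G_\beta\le G_{\beta'}$ for $\beta'\le\beta$. By independence, $\mathbb E\exp(\beta'G_{\beta'}(X_n,Y_n))$ is the global sum at $\beta=1$ for the penalty $\beta'g$ and the constant substitution score $\ln\mathbb E\exp(\beta'S(X_1,Y_1))$. Under (1.2) it decays exponentially, by lemma 1.12 with $t=t'$. Jensen's inequality gives $\eta>0$. The identity alignment gives $2\kappa\ge\mathbb E\,S(X_1,X_1)$.

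## Appendix C: Proof of Theorem 1.6

We build the two families over a large alphabet and then encode them over $\mathcal A$. Write LCS for the length of a longest common subsequence, and put

$$\Lambda_\rho(x,y)=\max_{u,v}\Big[\mathrm{LCS}(u,v)-\rho\,\frac{|u|+|v|}2\Big],$$

where $u,v$ range over substrings of $x,y$. Let $\lambda=2(\eta+\kappa)$ and $\tau=\eta/(\eta+\kappa)\in(0,1)$. Fix an integer $N$ with $\tau N\ge11$ and $(1-\tau)N\ge5$, and set

$$\gamma=1/(10N),\qquad m=2^{16/\gamma}.$$

When two strings are concatenations of blocks, each pair of a common subsequence lies in a *cell*, meaning a block of the first string together with a block of the second. The occupied cells form a chain that is nondecreasing in both coordinates. Two substrings that meet $i$ and $j$ blocks of length $T$ have total length at least $(i+j-4)T$.

The indices $z$ come from the following lemma. Its nested codes are in the spirit of Feldman (1976).

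**Lemma 1.13** *(a) For every $n$ there is a distribution on $[m]^n$ under which independent words satisfy $\mathbb E\Lambda_\gamma(z,z')=O(1)$.*

*(b) Independent uniform words in $[m]^n$ satisfy $\mathbb P(\Lambda_\gamma(z,z')\ge t)\le n^2m^{-t}$ for $t>0$.*

**Proof** Uniform words of lengths $i,j$ over $[m]$ satisfy $\mathbb P(\mathrm{LCS}\ge l)\le2^{i+j}m^{-l}$. Take $l=t+\gamma(i+j)/2$ and sum over starting points and lengths. Since $m^{\gamma/2}=2^8$, this proves (b).

For (a), consider a code $\phi$ whose words have length $T$ and pairwise LCS at most $\varepsilon T$. We claim that, for $\rho\ge0$ with $\rho+2\varepsilon\le1$,

$$\Lambda_{\rho+2\varepsilon}(\phi(z),\phi(z'))\le T\,(\Lambda_\rho(z,z')+2).\tag{1.8}$$

Take a common subsequence of substrings meeting $i$ and $j$ codewords. Cells with different codewords contribute at most $\varepsilon T(i+j)$ pairs in total. By König's theorem, the occupied cells with equal codewords can be covered by $l$ rows and columns, where some $l$ of these cells lie in distinct rows and columns. They therefore contribute at most $Tl$ pairs. Those $l$ cells define a common subsequence of the underlying substrings of $z,z'$, so $l\le\Lambda_\rho(z,z')+\rho(i+j)/2$. This gives (1.8).

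For $k\ge0$, put

$$\varepsilon_k=\gamma2^{-k-2},\qquad m_k=2^{4/\varepsilon_k},\qquad T_k=16/\varepsilon_k,\qquad P_k=2T_{k+1}.$$

Then $m_0=m$, $\sum_k2\varepsilon_k=\gamma$, and $m_{k+1}P_k=2^{T_k/2}\cdot4T_k\le2^{T_k}$. Two uniform words in $[m_k]^{T_k}$ have LCS at least $\varepsilon_kT_k$ with probability at most $4^{-T_k}$. A union bound gives a code $\phi_k:[m_{k+1}]\times[P_k]\to[m_k]^{T_k}$ with pairwise LCS at most $\varepsilon_kT_k$.

Choose $k^*$ with $T_0\cdots T_{k^*}\ge n$, and draw independent uniform tags $p_k\in[P_k]$. Start from the one-letter word $1$. For $k=k^*,\dots,0$, replace every letter $a$ by $\phi_k(a,p_k)$. Let $z$ be the first $n$ letters of the result.

For two independent copies, let $k$ be the least level at which the tags differ. The tagged words to which $\phi_k$ is applied have no letter in common, so their $\Lambda_0$ is zero. Applying (1.8) at levels $k,\dots,0$ gives

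$$\Lambda_\gamma(z,z')\le2(T_0+T_0T_1+\dots+T_0\cdots T_k)\le4T_0\cdots T_k.$$

This value of $k$ has probability at most $(P_0\cdots P_{k-1})^{-1}=2^{-k}/(T_1\cdots T_k)$. The event that all tags agree contributes at most $T_0$ to the expectation. Hence $\mathbb E\Lambda_\gamma\le9T_0$. ∎

The next construction uses the fact, also exploited by Khot and Naor (2006), that a few gaps suffice to shift a long string. Given words $A_1,\dots,A_m$, write $A_z=A_{z_1}\cdots A_{z_n}$.

**Lemma 1.14** *For every integer $R\ge20m$ there are words $A_1,\dots,A_m,B_1,\dots,B_m$ of length $U=NmR$, over some finite alphabet $\Sigma$, with the following properties.*

*(a) For all $i,j$, one can delete the same number of letters, at most $4m^2$, from $A_i$ and from $B_j$ so that the results agree in at least $(\tau+2\gamma)U$ positions.*

*(b) $\Lambda_{\tau-\gamma}(A_z,A_{z'})\le U(\Lambda_\gamma(z,z')+2)$ for all $z,z'$, and likewise for $B$.*

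**Proof** Put $Q=mR$, so that $\gamma U=Q/10$. Each word consists of a head and a tail. The head has $2m$ slots of length $2(R+m)$, so its length is at most $5Q$. Each slot has its own $2R$ letters, shared among the words and divided into two tracks $\alpha_1,\dots,\alpha_R$ and $\alpha'_1,\dots,\alpha'_R$. In a word of index $i$, the letter $\alpha_r$, if present, occupies position $2r-1$ of the slot, and $\alpha'_r$, if present, occupies position $2(r+i)$.

Let $H$ be a Hadamard matrix of order $m$, which exists because $m$ is a power of 2. In $A_i$, slot $l\le m$ carries a single track, selected by the sign of $H_{il}$, and the last $m$ slots carry both tracks. In $B_i$, the first $m$ slots carry both tracks, and slot $m+l$ carries the track selected by $H_{il}$.

The tail begins with $V=\lceil\tau U-1.8Q\rceil$ distinct new letters, common to all words. The choice of $N$ ensures $0\le V\le U-5Q$. Every remaining position of every word receives a letter used nowhere else.

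In each slot, $A_i$ and $B_j$ share a track. It is brought into agreement by deleting at most $2m$ letters from the start of one copy of the slot, and as many from the end of the other. We obtain $2Q+V\ge(\tau+2\gamma)U$ agreements, proving (a).

Now compare two words of the same type with indices $i<j$. Their single-track slots contribute $Q/2$ to the LCS, since two rows of $H$ agree in $m/2$ places. In a slot with both tracks, $\alpha_r$ precedes $\alpha'_{r'}$ in both words only if $r\le r'+i$, and follows it in both only if $r>r'+j$. Give $\alpha_r$ the value $r$ and $\alpha'_{r'}$ the value $r'+i+1$. Values strictly increase along a common subsequence, so the slot contributes at most $R+m$. The two heads thus have LCS at most $1.5Q+m^2$. Since $R\ge20m$,

$$1.5Q+m^2+V\le(\tau-2\gamma)U.\tag{1.9}$$

For (b), take a common subsequence of $A_z$ and $A_{z'}$ that spans $i$ and $j$ blocks. Divide its chain of cells into groups, starting a new group whenever both coordinates increase. If there are $k$ groups and $k+l$ cells, then $i+j\ge2k+l$.

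Consecutive pairs in a group share a block in at least one string. Tail letters follow the head and have the same position wherever they occur. The positions of the matched tail letters therefore strictly increase along a group.

Call a group *bad* if one of its cells compares two equal indices. In a group that is not bad, at most $V$ tail letters are matched. By (1.9), its tail letters and the head of its first cell contribute at most $(\tau-2\gamma)U$ together. In a bad group they contribute at most $U$. Each further cell contributes at most $5Q\le(\tau-2\gamma)U/2$ head letters.

Choosing one cell with equal indices from each bad group gives a common subsequence of the spanned substrings of $z,z'$. There are thus at most $\Lambda_\gamma(z,z')+\gamma(i+j)/2$ bad groups. The total number of pairs is at most

$$(\tau-\gamma)U(i+j)/2+U\Lambda_\gamma(z,z'),$$

which proves (b). The argument for $B$ is identical. ∎

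Random codes are a standard way to reduce the alphabet for edit distance (see Bhattacharya et al., 2024). We need a version for general scores.

**Lemma 1.15** *For a fixed finite alphabet $\Sigma$ there are maps $h:\Sigma\to\mathcal A^L$ such that, as $L\to\infty$, uniformly over $a,b\in\Sigma$ and intervals $I,J\subseteq[L]$,*

$$G(h(a)_I,h(b)_J)\le\lambda\Big(1_{a=b}|I\cap J|-\tau\frac{|I|+|J|}2\Big)+o(L),\tag{1.10}$$

*with equality up to $o(L)$ when $I=J=[L]$. Consequently, for large $L$ and all words $x,y$ over $\Sigma$ of length at most $n$,*

$$F(h(x),h(y))\le\lambda L\,(\Lambda_{\tau-\gamma}(x,y)+2)+4\beta^{-1}\ln(nL+1).\tag{1.11}$$

**Proof** By lemma 1.11(a) and Fekete's lemma, $\mathbb EG(X_i,Y_i)\le-2\eta i+C_0$ and $\mathbb EG(X_i,X_i)\le2\kappa i+C_0$. Concatenating independent pairs of lengths $(i,j)$ and $(j,i)$ gives $\mathbb EG(X_i,Y_j)\le-\eta(i+j)+C_0$.

Draw the codewords independently from $\nu^{\otimes L}$. By the bounded differences inequality (McDiarmid, 1989), the score of two given substrings deviates from its mean by more than $L^{2/3}$ with probability at most $\exp(-\Omega(L^{1/3}))$. There are $O(L^4)$ such pairs, so we can fix codewords with no such deviation. Since $\lambda\tau=2\eta$ and $\lambda(1-\tau)=2\kappa$, we obtain the equality statement. We also obtain (1.10), with error $O(L^{2/3})$, when $a\ne b$ or $I\cap J=\emptyset$.

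In the remaining case, divide $h(a)$ into blocks of length about $L^{5/6}$ and apply lemma 1.11(c). There are $O(L^{1/6})$ pieces, and those with disjoint intervals obey the bound just proved. If there are others, use lemma 1.11(a) to merge all pieces from the first overlapping one to the last into one piece with intervals $I',J'$. Their corresponding endpoints differ by $O(L^{5/6})$. With $I''=I'\cup J'$, lemma 1.11(a) gives

$$G(h(a)_{I'},h(a)_{J'})\le G(h(a)_{I''},h(a)_{I''})+O(L^{5/6})\le2\kappa|I''|+O(L^{5/6}).$$

The right side is $\lambda|I'\cap J'|-\eta(|I'|+|J'|)+O(L^{5/6})$. Summing over the pieces proves (1.10).

For (1.11), take substrings of $h(x),h(y)$ that meet exactly the codewords of substrings $u,v$ of $x,y$. Apply lemma 1.11(c) with the codewords as blocks. For a fixed position $l\in[L]$, the pieces with equal codewords and $l\in I\cap J$ lie in distinct blocks on both sides. They therefore define a common subsequence of $u,v$. Hence the terms $1_{a=b}|I\cap J|$ add up to at most $L\cdot\mathrm{LCS}(u,v)$, and the global score is at most

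$$\lambda L\Big[\mathrm{LCS}(u,v)-\tau\frac{|u|+|v|-4}2\Big]+(|u|+|v|)\,o(L).$$

For large $L$ this is at most $\lambda L(\Lambda_{\tau-\gamma}(x,y)+2)$. Lemma 1.11(b) finishes the proof. ∎

We now prove theorem 1.6. Align $h(A_i)$ and $h(B_j)$ codeword by codeword, skipping the deletions of lemma 1.14(a). By lemma 1.11(a) and the equality case of (1.10),

$$G(h(A_i),h(B_j))\ge2\lambda\gamma UL-8C_0m^2L-U\,o(L).$$

The constants $C_0$ and $m$ do not depend on $R$. Choose first $R$ and then $L$ so large that the right side is at least $\lambda\gamma UL+C_0$ and (1.11) holds. Both are now fixed.

For $z\in[m]^n$, let $x_z$ and $y_z$ be the prefixes of length $n$ of $h(A_z)$ and $h(B_z)$. Concatenating their first $\lfloor n/(UL)\rfloor$ blocks gives, for large $n$,

$$F(x_z,y_{z'})\ge\lambda\gamma n/2\quad\text{for all }z,z'.$$

Passing to substrings cannot increase $F$. So (1.11) and lemma 1.14(b) give a constant $C'$ with

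$$W(z,z')\le C'\big(\Lambda_\gamma(z,z')+\omega_n\big).$$

Part (a) follows from lemma 1.13(a). For part (b), let $t\ge C\ln n$ with $C$ large. By lemma 1.13(b), two independent uniform indices have $W>t$ with probability at most $n^2m^{-t/(2C')}\le m^{-t/(4C')}$. For small enough $c$, a union bound shows that $\lceil\exp(ct)\rceil$ independent uniform indices have the required property with positive probability. ∎
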